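# Three Communication Regimes for Detecting Multivariate Shuffled Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate shuffled linear regression, an $n\times d$ Gaussian design $X$ produces responses $Y=(\Pi_*XQ_*+\sigma Z)/\sqrt{1+\sigma^2}$, where the permutation $\Pi_*$ and the $d\times m$ isometry $Q_*$ are unknown. Suppose one party holds $X$ and another holds $Y$. We ask how many bits they must exchange to tell this model from two independent Gaussian matrices.

In high dimension the answer is governed by $\kappa=(1+\sigma^2)^2d/m$, and it passes through three regimes as $\kappa$ grows. (1) At first the cost is $\exp((\frac e2+o(1))\kappa\log^3\kappa)$, whatever the size of the data. (2) It then stays at $(\log n)^{1+o(1)}$ as long as $\kappa=(\log n)^{o(1)}$. (3) For $\kappa=(\log n)^{\omega(1)}$ the one-way cost is $\kappa^{2+o(1)}$. The lower bounds are unconditional. They allow arbitrary interaction in the first two regimes, and also in the third when $m\gg n^3$.

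## 1 Introduction

We work with the following model from Li [Li25].

**Definition 1.1.** Let $m\le d$ and $\rho=(1+\sigma^2)^{-1/2}$. Under $\mathbb P$,
$$Y=\rho\,(\Pi_*XQ_*+\sigma Z),$$
where $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times m}$ are standard Gaussian, $\Pi_*$ is a uniform permutation matrix, $Q_*$ is uniform on $\{Q\in\mathbb R^{d\times m}:Q^\top Q=I_m\}$, and all four are independent. Under $\mathbb Q$, the matrices $X$ and $Y$ are independent and standard Gaussian. Put
$$\kappa=(1+\sigma^2)^2\,d/m .$$

Li showed that degree-$D$ polynomials cannot separate $\mathbb P$ from $\mathbb Q$ if $D^4=o(d/m)$, or if $m=d$ and $D=o(\sigma)$. For $m=d$ and $\sigma=o(1)$, the test in [Li25] compares $\|X\|_F^2$ with $\|Y\|_F^2$. That test needs only one number from each dataset. Since shuffled data typically come from separate owners, it is natural to ask how much the owners must tell each other for general $m$, $d$ and $\sigma$.

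**Theorem 1.2 (Informal).** Suppose $\kappa\to\infty$, $m\ge n^{\Omega(1)}$ and $\kappa\le\min(n,m)^{1/2-\Omega(1)}$.

1. If $\frac e2\kappa\log^3\kappa\le\log\log n$, then $\exp((\frac e2+o(1))\kappa\log^3\kappa)$ bits are necessary and sufficient.
2. If $\frac e2\kappa\log^3\kappa\ge\log\log n$ and $\kappa=(\log n)^{o(1)}$, then $(\log n)^{1+o(1)}$ bits are necessary and sufficient.
3. If $\kappa=(\log n)^{\omega(1)}$, the one-way cost is $\kappa^{2+o(1)}$, and it is $\Theta(\kappa^2\log^2n)$ when $\kappa=n^{\Omega(1)}$. The interactive cost is at least $\kappa^{3/2}$, and it is $\kappa^{2+o(1)}$ when $n^3=o(m)$.

Throughout the stated range, the logarithm of either cost is $\Theta(\min\{\kappa\log^3\kappa,\ \log(\kappa\log n)\})$.

**Remark 1.3.** The exponential cost needs both unknowns. If $Q_*$ is known, the signs of $O(1+\sigma^2)$ column sums of $Y$ suffice. If $\Pi_*$ is known, the signs of $O(\kappa)$ inner products $\langle X_1,X_i\rangle$ suffice.

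**Remark 1.4.** More data can make the problem exponentially more expensive. Take $m\ge n$. For $n=\lceil\kappa^3\rceil$ the cost is $O(\kappa^2\log^2\kappa)$. For very large $n$ and the same $\kappa$, it is $\exp(\Theta(\kappa\log^3\kappa))$.

**Remark 1.5.** The scalar model $m=1$ is treated in Appendix A. There the interactive cost is $\Theta(d\log d)$ when $2d\le n\le d^{O(1)}$ and $\sigma\le n^{-5}$.

### 1.1 Discussions

**Shuffled regression and Procrustes matching.** Statistical thresholds are studied in [GWX26] for $m=1$ and in [NSX26, WH26] for $m=d$. Niu, Schramm and Xu [NSX26] also give an efficient matching algorithm based on tree counts. The hardness results of [Li25, NSX26, WH26] concern polynomial tests. Ours allow each party to compute any function of its own data. They therefore also bound the memory of streaming algorithms that read $X$ and then $Y$. The protocols in regimes (2) and (3) use exhaustive search, so they do not conflict with the computational hardness suggested in [Li25].

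**Communication complexity of correlation.** For aligned Gaussian samples with correlation $t$, detection costs $\Theta(t^{-2})$ bits [HLPS19]; see [CR12] for the related Gap-Hamming problem. Revealing $\Pi_*$ and $Q_*$ thus gives the lower bound $\Omega(1+\sigma^2)$. We know of no stronger earlier bound for Definition 1.1. For $n^3=o(m)$ the model is equivalent to detecting correlation between two unlabeled Gaussian weighted graphs, so all three interactive regimes hold for that problem too.

**Origins of the methods.** The reduction to invariant polynomials appears for $m=d$ in [WH26]. Gaussian limits of connected subgraph counts go back to Janson [Jan94], and related multigraph bases appear in [KMW24]. Combining spectral decay with hypercontractivity follows Klartag and Regev [KR11]. Signatures built from guessed seeds are common in graph matching [DL25, HJLL26]. Lemma 3.8 is in the spirit of the Fourier growth bounds of [GSTW23], and complex hypercontractivity is used for polynomial inequalities in [EI20].

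**Open problems.** We do not determine the exponent of the cost when $\kappa=(\log n)^{\Theta(1)}$. In regime (3) without the assumption $n^3=o(m)$, we only place the interactive exponent between $3/2$ and $2$.

### 1.2 Notations

Logarithms are natural, and $c,C$ are positive absolute constants. We write $X_i$ for the $i$-th row of $X$, viewed as a column vector, and $X_S$ for the submatrix formed by a tuple $S$ of rows. The Wick product ${:}\cdot{:}$ replaces each power of an independent standard Gaussian variable by the monic Hermite polynomial of the same degree. The orthonormal Hermite polynomials are $\mathcal H_r$.

Multigraphs are unlabeled, may have loops, and have no isolated vertices. We write $|G|$ and $v(G)$ for the numbers of edges and vertices. Let $b_k$ be the number of multigraphs with $k$ edges and $a_k$ the number of connected ones. Finally, $N=\min(n,m)$.

## 2 The communication framework

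**Definition 2.1.** Alice holds $X$, Bob holds $Y$, and they share randomness independent of the data. In a *$B$-bit protocol* they exchange $B$ bits, in any number of rounds, and the last bit is the decision $\phi$. The protocol is *one-way* if all bits before the last come from one player. Define
$$\mathsf{Gap}_B=\sup\,|\mathbb P(\phi=1)-\mathbb Q(\phi=1)|$$
over $B$-bit protocols, and define $\mathsf{Gap}^\to_B$ in the same way over one-way protocols. The *cost* is the least $B$ whose gap is at least $1/2$.

Once the randomness is fixed, $\{\phi=1\}$ is a disjoint union of at most $2^B$ rectangles $A_i\times A_i'$. In a one-way protocol the sender's sides can be taken disjoint.

**Theorem 2.2.** Fix $\gamma,\epsilon\in(0,1/2)$. Let $n,\kappa\to\infty$ with $m\ge n^\gamma$ and $\kappa\le N^{1/2-\gamma}$. Put
$$k_*=\tfrac e2\kappa\log^2\kappa,\qquad \ell=\log n/(\log\log n)^2 .$$

1. If $B\le\min\{\kappa^{(1-\epsilon)k_*},\ell\}$, then $\mathsf{Gap}_B\to0$. If $\kappa^{(1+\epsilon)k_*}\le B\le\ell$, then $\mathsf{Gap}^\to_B\to1$.
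2. If $\kappa=(\log n)^{o(1)}$ and $B\ge(\log n)^{1+\epsilon}$, then $\mathsf{Gap}^\to_B\to1$.
3. If $B\ge C\kappa^2\log^2n$, then $\mathsf{Gap}^\to_B\to1$. Conversely:
   - (a) $\mathsf{Gap}^\to_B\to0$ if $B\le c\kappa^2\log^2\kappa$;
   - (b) $\mathsf{Gap}_B\to0$ if $B\le c\kappa^{3/2}\log^2\kappa$;
   - (c) $\mathsf{Gap}_B\to0$ if $B\le c\kappa^2\log\kappa$ and $n^3=o(m)$.

For $\kappa=(\log n)^{o(1)}$, Items (1) and (2) show that both costs equal $\min\{\kappa^{k_*},\log n\}^{1+o(1)}$. Together with Item (3), this gives Theorem 1.2.

## 3 Proof of Theorem 2.2

The argument has three parts.

- We expand a protocol in invariant polynomials, which are indexed by multigraphs. Those with at most $(1-\epsilon)k_*$ edges carry almost no signal (Section 3.1).
- For short protocols, the model is equivalent to independent Gaussian pairs, one for each connected multigraph $\Gamma$, with correlation $\kappa^{-|\Gamma|/2}$ (Section 3.2). The informative pairs are so weakly correlated that using them costs about $\kappa^{k_*}$ bits (Section 3.3).
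- With slightly more than $\log n$ bits, Alice can describe a few rows well enough for Bob to find them (Section 3.4). Section 3.5 treats large $\kappa$.

### 3.1 Expansion in invariant polynomials

Let $\mathcal V_k^X$ be the part of the Wiener chaos of order $2k$ in $X$ that is invariant under row permutations and right multiplication by $O(d)$. Define $\mathcal V_k^Y$ likewise. Odd chaoses contain no invariants. Write $f_k$ for the projection of $f$ onto $\mathcal V_k$.

Let $T\in(\mathbb R^n)^{\otimes2k}$ be symmetric under the $2^kk!$ permutations of its slots that preserve the matching $\{1,2\},\dots,\{2k-1,2k\}$. Put
$$\mathsf W_d(T)={:}\langle T,(XX^\top)^{\otimes k}\rangle{:}\,,\qquad \mathsf W_m(T)={:}\langle T,(YY^\top)^{\otimes k}\rangle{:}\,.$$
By the first fundamental theorem for $O(d)$, the space $\mathcal V_k^X$ consists of the $\mathsf W_d(T)$ with $T$ invariant under permutations of $[n]$. Orbits of monomials in the entries of $XX^\top$ are multigraphs, so $\dim\mathcal V_k\le b_k$.

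**Lemma 3.1.** For square-integrable $f,g$,
$$\mathbb E_{\mathbb P}[f(X)g(Y)]=\sum_{k\ge0}\mathbb E_{\mathbb P}[f_kg_k],\qquad |\mathbb E_{\mathbb P}[f_kg_k]|\le s_k\|f_k\|_2\|g_k\|_2,$$
where $s_k^2=\rho^{4k}\prod_{a=0}^{k-1}\frac{m+2a}{d+2a}$. Moreover, for $k\le d$,
$$\|\mathsf W_d(T)\|_2^2\ge2^kk!\,(d-k)^k\|T\|_F^2.\tag{3.1}$$

*Proof.* The law $\mathbb P$ is unchanged when either matrix alone is permuted or rotated, so we may assume $f$ and $g$ are invariant. Conditional expectation maps a Wick product to the Wick product of the conditional expectations [Jan97, Theorem 4.9]. Since $\mathbb E[X\mid Y,\Pi_*,Q_*]=\rho\Pi_*^\top YQ_*^\top$, every permutation-invariant $T$ satisfies
$$\mathbb E_{\mathbb P}[\mathsf W_d(T)\mid Y]=\rho^{2k}\mathsf W_m(T).\tag{3.2}$$
This gives the expansion.

For a perfect matching $\mathfrak p$ of $[2k]$, let $T_{\mathfrak p}$ be $T$ with its paired slots moved to the pairs of $\mathfrak p$. With $\mathcal G_d$ as in Lemma B.1, Wick's formula gives
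$$\|\mathsf W_d(T)\|_2^2=\frac{2^kk!}{(2k-1)!!}\sum_{\mathfrak p,\mathfrak q}\mathcal G_d(\mathfrak p,\mathfrak q)\langle T_{\mathfrak p},T_{\mathfrak q}\rangle .$$
For $k\le d$ every eigenvalue $c_\lambda(d)$ is at least $(d-k)^k$, which proves (3.1).

If $\lambda$ has more than $m$ rows, then $c_\lambda(m)=0\le c_\lambda(d)$. Otherwise all factors are positive. Number the boxes $0,\dots,k-1$ row by row. Box $a$ has $2j-i-1\le2a$, and $(m+x)/(d+x)$ is nondecreasing in $x$. Hence $\rho^{4k}\mathcal G_m\preceq s_k^2\mathcal G_d$, and (3.2) gives the correlation bound. ∎

The sequence $s_k$ is nonincreasing, and
$$s_k^2\le\kappa^{-k}e^{k^2/m},\qquad s_k^2\le(3/\kappa)^k\ \text{ for }k\le m.\tag{3.3}$$

The next lemma is proved in Appendix B.2.

**Lemma 3.2.** As $k\to\infty$, $a_k^{1/k}=(2/e+o(1))\,k/\log^2k$. Consequently, for fixed $\epsilon\in(0,1)$ and $\kappa\to\infty$,
$$\sum_{1\le k\le(1-\epsilon)k_*}b_k\kappa^{-k}\to0,\qquad a_k\ge2\kappa^{k+1}\ \text{ for }k=\lceil(1+\epsilon)k_*\rceil .$$

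For a deterministic protocol with accepting rectangles $A_i\times A_i'$, put
$$\Delta_k=\sum_i\mathbb E_{\mathbb P}\big[(\mathbf 1_{A_i})_k(\mathbf 1_{A_i'})_k\big].$$
Then $\mathbb P(\phi=1)-\mathbb Q(\phi=1)=\sum_{k\ge1}\Delta_k$.

**Lemma 3.3.** For every $r\ge1$,
$$\Big|\sum_{k=1}^r\Delta_k\Big|^2\le\sum_{k=1}^rs_k^2\dim\mathcal V_k^Y,\qquad \Big|\sum_{k>r}\Delta_k\Big|\le2^{B/2}s_r .$$

*Proof.* Let $L_k\in\mathcal V_k^X\otimes\mathcal V_k^Y$ represent the bilinear form $\mathbb E_{\mathbb P}[f_kg_k]$. Then $\Delta_k=\mathbb E_{\mathbb Q}[\phi L_k]$. The $L_k$ are orthogonal in $L^2(\mathbb Q)$, and $\|L_k\|_2^2\le s_k^2\dim\mathcal V_k^Y$. This gives the first bound. The second sum is at most $s_r\sum_i\mathbb Q(A_i\times A_i')^{1/2}\le2^{B/2}s_r$ in absolute value. ∎

### 3.2 Relating to a Gaussian sequence model

Let $K=\lfloor\log N/(\log\log N)^{3/2}\rfloor$. Then $K^{O(K)}=N^{o(1)}$, so there are $N^{o(1)}$ multigraphs with at most $K$ edges. Under the hypotheses of Theorem 2.2 we also have $\ell=o(K)$.

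**Definition 3.4.** For each connected multigraph $\Gamma$ with $1\le|\Gamma|\le K$, Alice receives a standard Gaussian $\xi_\Gamma$ and Bob a standard Gaussian $\eta_\Gamma$. Different pairs are independent. Each pair is jointly Gaussian, with correlation $\kappa^{-|\Gamma|/2}$ under $\mathtt P$ and $0$ under $\mathtt Q$.

Let $\mathrm{aut}(G)$ count the permutations of the half-edges of $G$ that preserve both their partition into edges and their partition into vertices. If $G$ has $r_\Gamma$ components isomorphic to $\Gamma$, define
$$\chi_G(X)=\frac{\sum_{\iota:V(G)\hookrightarrow[n]}{:}\prod_{ab\in E(G)}\langle X_{\iota(a)},X_{\iota(b)}\rangle{:}}{\sqrt{\mathrm{aut}(G)\,n^{v(G)}d^{|G|}}},\qquad H_G(\xi)=\prod_\Gamma\mathcal H_{r_\Gamma}(\xi_\Gamma).$$
Define $\chi_G(Y)$ with $m$ in place of $d$. The $\chi_G$ with $|G|=k$ span $\mathcal V_k$, and (3.2) becomes
$$\mathbb E_{\mathbb P}[\chi_G(X)\mid Y]=\kappa^{-|G|/2}\chi_G(Y).\tag{3.4}$$
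The next two lemmas apply to $Y$ as well as to $X$.

**Lemma 3.5.** Suppose $G_1,\dots,G_j$ have at most $K$ edges each and $w\le4K$ edges in total. Then, uniformly,
$$\Big|\mathbb E\prod_i\chi_{G_i}(X)-\mathbb E\prod_iH_{G_i}(\xi)\Big|\le N^{-1/2+o(1)}.$$

*Proof.* Expand the inner products, so that each edge has a column label and each half-edge represents an entry of $X$. Wick's formula is a sum over pairings of the half-edges in which no pair lies within one $G_i$. There are at most $(2w)^w=N^{o(1)}$ pairings.

A pairing forces equalities among row labels and among column labels. Let it divide the $v$ vertices into $a$ classes and the $w$ edges into $b$ classes. Its normalized contribution is at most $n^{a-v/2}d^{b-w/2}$. Every class has at least two members, so this is at most $N^{-1/2}$ unless every class has exactly two.

In that case the pairing maps vertices onto vertices and edges onto edges. It therefore consists of a matching of components belonging to different $G_i$, with an isomorphism for each matched pair. It has $(1+O(w^2/n))\,n^{v/2}d^{w/2}$ admissible labelings. By Wick's formula again, the number of such pairings is
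$$\mathbb E\prod_i\ {:}\prod_{\Gamma\text{ component of }G_i}\sqrt{\mathrm{aut}(\Gamma)}\,\xi_\Gamma{:}\,.$$
Since $\mathrm{aut}(G)=\prod_\Gamma r_\Gamma!\,\mathrm{aut}(\Gamma)^{r_\Gamma}$, this equals $\mathbb E\prod_i\sqrt{\mathrm{aut}(G_i)}\,H_{G_i}(\xi)$. ∎

**Lemma 3.6.** There is a coupling of $X$ and $\xi$ such that $\mathbb E|\chi_G(X)-H_G(\xi)|\le N^{-\Omega(1)}$, uniformly over $|G|\le K$.

*Proof.* Let $\chi=(\chi_\Gamma(X))_\Gamma$, a vector of dimension $N^{o(1)}$. By Lemma 3.5, its covariance is within $N^{-\Omega(1)}$ of the identity, and $\mathbb E\|\chi\|^4$ is within $N^{-\Omega(1)}$ of $\mathbb E\|\xi\|^4$. Lemma B.2 and Kantorovich duality give a coupling with $\mathbb E\|\chi-\xi\|\le N^{-\Omega(1)}$. Extend it by sampling $X$ given $\chi$.

Hypercontractivity gives $\|\chi_\Gamma\|_q\le2q^{|\Gamma|}$ for $q\ge2$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ then yields $\|\chi_\Gamma-\xi_\Gamma\|_2\le N^{-\Omega(1)}$.

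The coefficients of $H_G$ have absolute sum $N^{o(1)}$, and each monomial $\prod_ix_{\Gamma_i}$ in it has $\sum_i|\Gamma_i|\le K$. Replace its factors one at a time. Hölder's inequality, with exponent $2$ on the difference and $2K$ on the other factors, gives
$$\mathbb E|H_G(\chi)-H_G(\xi)|\le N^{-\Omega(1)}.$$
Finally, expand $\mathbb E(\chi_G-H_G(\chi))^2$ and apply Lemma 3.5 to each term. The result is within $N^{-\Omega(1)}$ of $\mathbb E(H_G(\xi)-H_G(\xi))^2=0$. ∎

**Lemma 3.7.** Suppose $N\to\infty$, $\kappa\ge2$ and $B\le K/4$. The values of $\mathsf{Gap}_B$ for $(\mathbb P,\mathbb Q)$ and for $(\mathtt P,\mathtt Q)$ differ by $o(1)$. The same holds for $\mathsf{Gap}_B^\to$.

*Proof.* Each player can convert an input of either model into an input of the other, by sampling from the coupling of Lemma 3.6. This uses no communication and maps one null law exactly onto the other.

Under this conversion, a rectangle gives $[0,1]$-valued functions $f(X),g(Y)$ and $\tilde f(\xi),\tilde g(\eta)$. Depending on the direction, $\tilde f=\mathbb E[f\mid\xi]$ or $f=\mathbb E[\tilde f\mid X]$, and similarly for $g$. In both cases
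$$|\mathbb E[f\chi_G]-\mathbb E[\tilde fH_G]|\le\mathbb E|\chi_G-H_G|\le N^{-\Omega(1)}.$$

By Lemma 3.5, the Gram matrix of the $\chi_G$ is within $N^{-\Omega(1)}$ of the identity. Lemma 3.1, (3.3) and (3.4) therefore give
$$\mathbb E_{\mathbb P}[fg]=\sum_{|G|\le K}\kappa^{-|G|/2}\,\mathbb E[f\chi_G]\,\mathbb E[g\chi_G]+O(N^{-\Omega(1)}+2^{-K/2}),$$
where the sum includes the empty graph. The Hermite expansion gives
$$\mathbb E_{\mathtt P}[\tilde f\tilde g]=\sum_{|G|\le K}\kappa^{-|G|/2}\,\mathbb E[\tilde fH_G]\,\mathbb E[\tilde gH_G]+O(2^{-K/2}).$$
So the probability of each rectangle changes by $O(2^{-K/2})$. The total change is $O(2^{B-K/2})=o(1)$. ∎

### 3.3 Proof of Item (1)

We first bound protocols on aligned Gaussian data. The full strength of the next lemma is used for Item (3c).

**Lemma 3.8.** Let $h(t)$ be the acceptance probability of a $B$-bit protocol on jointly Gaussian standard vectors $U,V$ with cross-covariance $tI$. Then $h(t)=\sum_kh_kt^k$, and for all $0<r<1$,
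$$|h_k|\le r^{-k}\exp\big(Br^2(\log(1/r)+4)\big).$$

*Proof.* By averaging, we may assume the protocol is deterministic. Let $\mathsf M_z$ multiply the chaos of order $k$ by $z^k$. Then
$$h(z)=\sum_i\langle\mathbf 1_{A_i},\mathsf M_z\mathbf 1_{A_i'}\rangle$$
is analytic in the unit disc and continuous on its closure. Let $q_i$ be the product measure of $A_i\times A'_i$, so that $\sum_iq_i\le1$. We have three bounds.

- On $[-1,1]$, $|h|\le1$, because $h$ is a probability.
- On the unit circle, $|h|\le\sum_i\sqrt{q_i}\le2^{B/2}$.
- For $y\in[-1,1]$ and $p=1+y^2$, Lemma B.3 and Hölder's inequality give $|h(iy)|\le\sum_iq_i^{1/p}\le2^{By^2}$.

On the quarter disc $z=re^{i\theta}$, $0<\theta<\pi/2$, consider the harmonic functions
$$u(z)=\operatorname{Im}(z^2-z^2\log z)=r^2\big[(1+\log\tfrac1r)\sin2\theta-\theta\cos2\theta\big],\qquad \omega(z)=\tfrac2\pi\arg\frac{1+z^2}{1-z^2}.$$
The function $u$ is nonnegative, and $u(iy)=\pi y^2/2$. The function $\omega$ equals $0$ on the two radii and $1$ on the arc. Hence $\log|h|\le B(u+\omega)$ on the boundary, apart from the corners. The maximum principle for subharmonic functions bounded above extends this to the interior.

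Since $u\le r^2(\log\frac1r+1+\frac\pi2)$ and $\omega\le4r^2/\pi$, we obtain $\log|h|\le Br^2(\log\frac1r+4)$. The other quadrants are symmetric. Cauchy's estimate finishes the proof. ∎

Taking $r=(B\log 4B)^{-1/2}$ shows that $h(t)-h(0)\to0$ whenever $t^2B\log4B\to0$. This consequence is known, even without the logarithm [HLPS19].

*Proof of Item (1).* By Lemma 3.7 we may work with $(\mathtt P,\mathtt Q)$.

For the lower bound, let $k_0=\lfloor(1-\epsilon/2)k_*\rfloor$. Obtain $\mathtt P'$ from $\mathtt P$ by setting the correlations with $|\Gamma|\le k_0$ to zero. By Lemma 3.2,
$$\mathrm{KL}(\mathtt P\|\mathtt P')\le-\tfrac12\sum_{k=1}^{k_0}a_k\log(1-\kappa^{-k})=o(1).$$
All correlations under $\mathtt P'$ are at most $t=\kappa^{-k_0/2}$. By adding noise to his coordinates, Bob can turn $t$-correlated vectors into $\mathtt P'$, and the same operation turns independent vectors into $\mathtt Q$. If $B\le\kappa^{(1-\epsilon)k_*}$, then $t^2B\log4B\to0$, so the gap vanishes.

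For the upper bound, let $k=\lceil(1+\epsilon/2)k_*\rceil$ and $M=\lceil\kappa^{k+1}\rceil$. Then $k\le M<B\le K$. By Lemma 3.2 we can choose $M$ connected multigraphs with $k$ edges. Alice sends the signs of the corresponding $\xi_\Gamma$, and Bob computes $\sum_\Gamma\operatorname{sign}(\xi_\Gamma)\eta_\Gamma$. Its mean is $0$ under $\mathtt Q$ and $\sqrt{2/\pi}\,M\kappa^{-k/2}$ under $\mathtt P$, and its variance is at most $M$ under both. Thresholding at the midpoint has error $O(\kappa^k/M)=o(1)$. ∎

**Remark 3.9.** For fixed $\kappa\ge2$ we have $a_k\kappa^{-k}\to\infty$. The same protocol therefore reaches any fixed error probability, as $n,m\to\infty$, with a bounded number of bits. For $\kappa<2$, Bob first adds noise.

### 3.4 Proof of Item (2)

For an ordered tuple $S$ of $v\le m$ distinct rows, put
$$\widehat X_S=(X_SX_S^\top)^{-1/2}X_S,\qquad \varepsilon_i=\operatorname{sign}(\widehat X_SX_i)\in\{\pm1\}^v\quad(i\notin S).$$
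The rows of $\widehat X_S$ are orthonormal, so the $\varepsilon_i$ are independent and uniform. Define $\varepsilon'_i$ from $Y$ in the same way. Alice always uses $S=(1,\dots,v)$, and Bob tries every tuple.

Under $\mathbb P$ it is enough to study Bob's correct tuple, so relabel his rows to make $\Pi_*=I$. Condition on $Q_*$ and on the rows in $S$. The pairs $(\widehat X_SX_i,\widehat Y_SY_i)$ are then i.i.d. Gaussian, with cross-covariance $R=\rho\widehat X_SQ_*\widehat Y_S^\top$.

Suppose $v\to\infty$ and $v=o(m)$. By the standard bound for Gaussian sample covariances, with probability $1-o(1)$ the matrices $X_SX_S^\top/d$, $Y_SY_S^\top/m$ and $X_SQ_*Y_S^\top/m$ are within $O(\sqrt{v/m})$ of $I$, $I$ and $\rho I$ in operator norm. On this event,
$$\|R-\kappa^{-1/2}I\|_{\rm op}=O(\sqrt{v/m}).\tag{3.5}$$
Put $\tau=\frac2\pi\arcsin\kappa^{-1/2}$, so that $\tau^{-2}\le3\kappa$.

**The protocol.** Fix an integer $j>4/\epsilon$, and set
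$$v=\lceil j(\log n)^{2/j}\rceil,\qquad M=\lceil64\tau^{-2j}v\log n\rceil=(\log n)^{1+2/j+o(1)}.$$
Since $\binom vj\ge\log^2n\ge M$, we can fix $M$ distinct $j$-subsets $J$ of $[v]$. Define
$$u_i=\Big(\prod_{a\in J}\varepsilon_{ia}\Big)_J\in\{\pm1\}^M,\qquad \zeta=(n-v)^{-1/2}\sum_{i\notin S}u_i,$$
and define $u'_i,\zeta'$ likewise for Bob. The vectors $u_i$ and $u_i'$ are centered and have identity covariance.

If $\|\zeta\|^2\le2M$, Alice rounds each coordinate toward zero to a multiple of $1/M$ and sends the result $\tilde\zeta$. Otherwise she sends $\tilde\zeta=0$. This takes $O(M\log M)=o((\log n)^{1+\epsilon})$ bits. Bob accepts if some tuple gives $\langle\tilde\zeta,\zeta'\rangle\ge M\tau^j/2$.

**Analysis under $\mathbb Q$.** Fix the message and a tuple. The variables $\langle\tilde\zeta,u'_i\rangle$ are independent, centered, bounded by $2M$, and have variance at most $2M$. Since $M=o(\sqrt n)$, Bernstein's inequality shows that this tuple passes with probability at most $\exp(-M\tau^{2j}/32)\le n^{-2v}$. There are at most $n^v$ tuples.

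**Analysis under $\mathbb P$.** By (3.5) and Pinsker's inequality, the law of $(\varepsilon_i,\varepsilon_i')$ is within $O(v/\sqrt m)=n^{-\Omega(1)}$, in total variation, of $v$ independent sign pairs with correlation $\tau$. Hence
$$\mathbb E\langle\zeta,\zeta'\rangle=(1+o(1))M\tau^j .$$
In $\langle\zeta,\zeta'\rangle=(n-v)^{-1}\sum_{i,i'}\langle u_i,u'_{i'}\rangle$, the diagonal part has variance at most $M^2/(n-v)$. Each off-diagonal term has second moment $M$ and is orthogonal to all other such terms except its transpose. So the total variance is $O(M)=o(M^2\tau^{2j})$.

The same computation shows that $\|\zeta\|^2,\|\zeta'\|^2\le2M$ with probability $1-o(1)$. Rounding then changes the inner product by $O(1)$. Thus the correct tuple passes with probability $1-o(1)$. ∎

### 3.5 Proof of Item (3)

**The upper bound.** Take $v=\lceil24\tau^{-2}\log n\rceil$. Alice sends $\varepsilon_{v+1},\dots,\varepsilon_{2v}$, which takes $v^2=O(\kappa^2\log^2n)$ bits. Bob forms the same sign array from every ordered tuple of $2v$ rows. He accepts if one of these arrays has inner product at least $\tau v^2/2$ with Alice's.

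Under $\mathbb Q$, Hoeffding's inequality bounds the acceptance probability by $n^{2v}e^{-\tau^2v^2/8}\le n^{-v}$. Under $\mathbb P$, we have $\kappa v=o(m)$, so (3.5) gives $R_{aa}=(1+o(1))\kappa^{-1/2}$ for all $a$. The inner product for the correct tuple therefore has mean $(1+o(1))\tau v^2$. It is a sum of $v$ conditionally independent terms bounded by $v$, so its variance is at most $v^3=o(\tau^2v^4)$. Chebyshev's inequality completes the upper bound.

For the lower bounds we need a level inequality. Ordinary hypercontractivity would give exponent $k$ in it; rotation invariance halves the exponent.

**Lemma 3.10.** Let $1\le k\le\Lambda\le d/2$. If $f:\mathbb R^{n\times d}\to[0,1]$ has mean $\alpha\ge e^{-\Lambda}$, then
$$\|f_k\|_2\le\alpha\,(C\Lambda/k)^{k/2}.$$

*Proof.* Write $f_k=\mathsf W_d(T)$ and let $q=2\lceil\Lambda/k\rceil$, so that $qk\le2d$. By Wick's formula, $\mathbb Ef_k^q$ is a sum over pairings of the slots of $q$ copies of $T$, with no pair inside a single copy. A pairing contributes $d^{\#\mathrm{loops}}$ times a contraction of the copies, where the loops alternate between the pairing and the paired slots of the copies.

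No copy is contracted with itself. Merging the tensors two at a time and using Cauchy–Schwarz therefore bounds each contraction by $\|T\|_F^q$. Now enlarge the sum to all pairings that never join two paired slots. The total weight becomes $\mathbb E(\|x\|^2-d)^{qk}$ for $x\sim\mathcal N(0,I_d)$, which is at most $(C\sqrt{dqk})^{qk}$ because $qk\le2d$.

By (3.1), $\|f_k\|_2^2\ge(dk/e)^k\|T\|_F^2$. Hence $\|f_k\|_q\le(Cq)^{k/2}\|f_k\|_2$. The lemma now follows from
$$\|f_k\|_2^2=\mathbb E[ff_k]\le\alpha^{1-1/q}\|f_k\|_q,\qquad \alpha^{-1/q}\le e^{k/2}.\qquad∎$$

**Proof of (a) and (b).** We may assume that the protocol is deterministic and that $B$ is the integer part of the stated bound. Put $k_1=\lfloor\kappa\log^2\kappa\rfloor$ and $\Lambda=2B$. Then $k_1\le(2/e)k_*$, $k_1^2=o(m)$ and $k_1<\Lambda=o(m)$.

By Lemmas 3.2 and 3.3 and (3.3), the levels $1\le k\le k_1$ contribute $o(1)$. The levels $k>\Lambda$ contribute at most $2^{B/2}(3/\kappa)^B=o(1)$.

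It remains to treat $k_1<k\le\Lambda$. Rectangles of $\mathbb Q$-measure below $e^{-\Lambda}$ contribute at most $2^Be^{-\Lambda/2}=o(1)$ in total. Both sides of every other rectangle satisfy the hypothesis of Lemma 3.10.

For a one-way protocol, apply the lemma to the sender's sides, whose measures sum to at most one, and bound the receiver's norms by one. Level $k$ contributes at most $(C\Lambda/(\kappa k))^{k/2}$.

For an arbitrary protocol, apply the lemma to both sides and use $\sum_i\mathbb Q(A_i\times A_i')\le1$. Level $k$ contributes at most $(C\Lambda/(\sqrt\kappa\,k))^{k}$.

For small $c$, these are at most $2^{-k}$ under (a) and (b) respectively. Their sum over $k>k_1$ tends to zero. ∎

**Proof of (c).** We may assume $d=m$ or $d\ge2m$. Indeed, if $m<d<2m$, Alice can produce such an instance from one with $d=m$ by appending Gaussian columns and rotating at random. The two values of $\kappa$ differ by less than a factor of two.

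By rotation invariance, under both hypotheses the players can regenerate their inputs from
$$U=(XX^\top-dI)/\sqrt d,\qquad V=(YY^\top-mI)/\sqrt m .$$
Under $\mathbb P$, after rotating and before shuffling, $X=(X',X'')$ and $Y=\rho X'+\sqrt{1-\rho^2}\,Z$. Apply Lemma B.4 to the $2n\times m$ matrix obtained by stacking $X'$ and $Z$, and separately to $X''$ if $d>m$. Up to $o(1)$ in total variation,
$$U=\sqrt{\tfrac md}\,W_{11}+\sqrt{1-\tfrac md}\,W',$$
$$V=\rho^2W_{11}+\rho\sqrt{1-\rho^2}\,(W_{12}+W_{21})+(1-\rho^2)W_{22},$$
where $W$ and $W'$ are independent GOE matrices of sizes $2n$ and $n$. Thus $U,V$ are GOE matrices with entrywise correlation $t=\kappa^{-1/2}$, and $V$ is then conjugated by a uniform permutation. Under $\mathbb Q$ the same description holds with correlation zero.

Treat the permutation as Bob's first step, and let $h$ be as in Lemma 3.8. Averaging over the permutation leaves only invariant polynomials. So $h_k$ is the null expectation of $\phi\sum_\psi\psi(U)\psi(V)$, where $\psi$ runs over an orthonormal basis of the permutation-invariant chaos of order $k$. This basis has at most $b_k$ elements. As in Lemma 3.3,
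$$\Big|\sum_{k=1}^{k_1}h_kt^k\Big|^2\le\sum_{k=1}^{k_1}b_k\kappa^{-k}=o(1).$$
Lemma 3.8 with $r=2t$ gives
$$\sum_{k>k_1}|h_k|t^k\le2^{-k_1}\exp(3B\log\kappa/\kappa),$$
which tends to zero when $B\le c\kappa^2\log\kappa$ and $c$ is small. ∎

## Appendix A. The single-variate case

**Theorem A.1.** Let $m=1$ and $d\to\infty$. For all $n$ and $\sigma$, $\mathsf{Gap}_B\to0$ if $B\le\frac14d\log d$. If $n\ge2d$ and $\sigma\le n^{-5}$, then $\mathsf{Gap}^\to_B\to1$ for $B\ge Cd\log n$.

*Proof.* The dimension of $\mathcal V_k^Y$ is at most the number of partitions of $2k$, hence at most $e^{4\sqrt k}$. The formula for $s_k$ gives
$$s_k^2\le d^{-1}(3/4)^{\min(k,d)-1},\qquad s_k^2\le(1+2k/d)^{-(d-1)/2}.$$
Apply Lemma 3.3 with $r=\lceil d^{3/2}\rceil$. By the first estimate, the levels up to $r$ contribute $o(1)$. By the second, the rest contribute at most $2^{B/2}d^{-(d-1)/8}=o(1)$.

For the upper bound, Bob sends his first $2d$ responses, clipped to $[-n,n]$ and rounded to multiples of $n^{-5}$. Clipping has no effect with probability $1-o(1)$. Alice accepts if the message is within $n^{-4}$ of the column span of $X_S$ for some ordered $2d$-tuple $S$. Under $\mathbb P$ the correct tuple gives distance $O(\sqrt d\,n^{-5})$ with probability $1-o(1)$. Under $\mathbb Q$ each span has codimension $d$, so the acceptance probability is at most $n^{2d}(2n^{-4})^d+o(1)=o(1)$. ∎

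## Appendix B. Preliminary results

### B.1 Results quoted from the literature

**Lemma B.1** ([ZJ10]). For perfect matchings $\mathfrak p,\mathfrak q$ of $[2k]$, let $\mathcal G_d(\mathfrak p,\mathfrak q)=d^{\#\text{loops of }\mathfrak p\cup\mathfrak q}$. The space indexed by matchings has an orthogonal decomposition, independent of $d$, into subspaces indexed by partitions $\lambda$ of $k$. On the subspace of $\lambda$, the matrix $\mathcal G_d$ acts as $c_\lambda(d)=\prod_{(i,j)\in\lambda}(d+2j-i-1)$, where $i$ is the row and $j$ the column of a box.

**Lemma B.2** ([NR14, Theorem 4.3]). Let each coordinate of $F\in\mathbb R^D$ lie in a Wiener chaos of positive order. Suppose the covariance $\Sigma$ of $F$ is invertible, and let $F'\sim\mathcal N(0,\Sigma)$. For every 1-Lipschitz $\varphi$,
$$|\mathbb E\varphi(F)-\mathbb E\varphi(F')|\le\sqrt D\,\|\Sigma\|_{\rm op}^{1/2}\|\Sigma^{-1}\|_{\rm op}\sqrt{\mathbb E\|F\|^4-\mathbb E\|F'\|^4}.$$

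**Lemma B.3** ([Bec75]). Let $0<|y|\le1$, $p=1+y^2$ and $p'=p/(p-1)$. For the standard Gaussian measure in any dimension, $\|\mathsf M_{iy}f\|_{p'}\le\|f\|_p$.

**Lemma B.4** ([JL15, BDER16]). If $A$ is an $n\times m$ standard Gaussian matrix and $n^3=o(m)$, then $(AA^\top-mI)/\sqrt m$ is within $o(1)$, in total variation, of a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$.

### B.2 Counting multigraphs

Estimates of this type go back to Lupanov [Lup60]. We prove the version used above.

*Proof of Lemma 3.2.* A connected multigraph with $v\le k+1$ vertices is determined by a spanning tree and a multiset of $r=k-v+1$ further edges. There are at most $4^v$ unlabeled trees. With $M=v(v+1)/2$, there are at most $(M+k)^r/r!\le e^k(1+M/k)^r$ multisets. So the logarithm of the count is at most
$$v\log4+k+(k-v+1)\log(1+M/k).$$

Write $v=yk/\log k$ and $\beta=\log(k/(2\log^2k))$. For $y\ge1/2$ we have $\log(1+M/k)=\beta+2\log y+o(1)$, so the display is at most
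$$k\big(1+\beta+2\log y-(1-o(1))y+o(1)\big)\le k\big(\beta+2\log2-1+o(1)\big).$$
For $y<1/2$ it is at most $k(1+\beta-2\log2+o(1))$, which is smaller. Summing over $v$ gives the upper bound on $a_k$.

For the lower bound take $v=\lfloor2k/\log k\rfloor$. Since $2k/v-\log v\to\infty$, almost all simple graphs on $[v]$ with $k$ edges are connected [ER59]. Hence $a_k\ge(1-o(1))\binom{\binom v2}{k}/v!$, and Stirling's formula gives the same exponent.

For the consequences, $k/\log^2k$ is eventually increasing. So for large $\kappa$ we have $a_k\kappa^{-k}\le(1-\epsilon/2)^k$ whenever $k$ lies between a constant depending on $\epsilon$ and $k'=(1-\epsilon)k_*$. By dominated convergence, $\sum_{k\le k'}a_k\kappa^{-k}\to0$. Decomposing into components gives
$$1+\sum_{1\le k\le k'}b_k\kappa^{-k}\le\prod_{1\le k\le k'}(1-\kappa^{-k})^{-a_k}\to1 .$$
Finally, for $k=\lceil(1+\epsilon)k_*\rceil$ we have $a_k^{1/k}=(1+\epsilon+o(1))\kappa$, which gives the last claim. ∎

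## References

- [BDER16] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms*, 2016.
- [Bec75] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
- [CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- [DL25] J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. *Found. Comput. Math.*, 2025.
- [EI20] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406.
- [ER59] P. Erdős, A. Rényi. On random graphs I. *Publ. Math. Debrecen*, 1959.
- [GSTW23] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.
- [GWX26] S. Gong, Y. Wu, J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.
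- [HJLL26] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- [Jan94] S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.*, 1994.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [JL15] T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
- [KMW24] D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
- [KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- [Li25] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097.
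- [Lup60] O. Lupanov. On asymptotic estimates of the number of graphs and networks with n edges. *Problemy Kibernetiki*, 1960.
- [NR14] I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.*, 2014.
- [NSX26] X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.
- [WH26] R. Wang, J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.
- [ZJ10] P. Zinn-Justin. Jucys–Murphy elements and Weingarten matrices. *Lett. Math. Phys.*, 2010.
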